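# Sharp probabilities of agreement between minima of cross-validation and true risks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the probability that the complexity chosen by $n$-fold cross-validation lies within distance $\Delta$ of the complexity with the smallest true risk. Klęsk (2010) proposed a formula for a minimal value of this probability. We show that under his general assumptions the formula is not a lower bound, and the probability can tend to zero. We then solve the problem for nested least squares regression in the large-sample limit. For $K$ basis functions ordered by importance, the minimal probability is, up to absolute constants,

$$\Big(\frac{\Delta+1}{K}\Big)^{\gamma}e^{-\Theta(K/n^2)}.$$

Here $\gamma=\pi/\arccos(1/\sqrt7)-1$ for independent splits and $\gamma=\pi/\arccos(1/\sqrt3)-1$ for disjoint folds. Both exponents exceed 1, so in the worst case cross-validation finds the true minimum less often than a blind guess. We also give bounds for individual regression functions, which are sharp for power-law coefficients, and a bound that needs no ordering.

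**Keywords:** regression estimation, complexity selection, cross-validation, true risk, random walks in cones.

## 1. Introduction and notation

Cross-validation selects one position in a sequence of nested models. The fitted model with the smallest true risk may sit at another. Klęsk (2010) asked for pessimistic probabilities that the two positions coincide or are close. He answered by treating the true risks as independent normal variables centred at the cross-validation results. In this paper we account for the dependence between the two curves and obtain matching lower and upper bounds.

Most related work concerns the values of the risks rather than the positions of their minima. This includes asymptotic efficiency (Li, 1987; Shao, 1997), deviation bounds (Cornec, 2010) and minimax bounds for risk estimation (Nachum *et al.*, 2025; 2026). Yang (2007) proved consistent selection between well separated procedures, and Lei (2020) constructed confidence sets for the best model. For a fixed true order, selection probabilities were computed through one-dimensional random walks by Shibata (1976), Woodroofe (1982) and Zhang (1993). Härdle *et al.* (1988) found that selected and optimal bandwidths are negatively correlated.

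The closest work is that of Maillard (2021) on density estimation. Near the optimum, he approximates hold-out and incomplete cross-validation curves by a convex function plus a Brownian motion. We borrow his ordering assumption, and our width $W$ is a variant of his scale. His approximation describes one curve on the scale of the whole valley around the optimum. Our question requires both curves, down to the scale of one position. To our knowledge, neither the order of the minimal probability nor the exponents $\gamma$ have been determined before.

### 1.1. Notation related to the learning task

The sample consists of $I$ independent copies of $(\mathbf x,y)$. In Section 2 the sets of functions are general. Elsewhere,

$$y=\sum_{j=1}^K\beta_j\varphi_j(\mathbf x)+\text{noise},$$

where the noise is centred, independent of $\mathbf x$, and has variance $\sigma^2\in(0,\infty)$. The functions $\varphi_j$ are bounded and orthonormal under the law of $\mathbf x$. Any bounded linearly independent basis can be orthonormalized without changing its nested spans. The loss is quadratic. We put

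$$\theta_j=\sqrt I\,\beta_j/\sigma,\qquad d_j=1-\theta_j^2,$$

and call $\theta$ the *signal*. It is *ordered* if $|\theta_1|\ge\dots\ge|\theta_K|$.

### 1.2. Notation related to cross-validation

There are $n\ge2$ folds, each with a testing set of size $I/n$. Write $\nu=1/(n-1)$. In the *non-stratified* variant, used by Klęsk, the testing sets are drawn independently and uniformly. In the *classical* variant they partition the sample. Set

$$p=\begin{cases}\pi/\arccos(1/\sqrt7)=2.655\ldots&\text{(non-stratified)},\\ \pi/\arccos(1/\sqrt3)=3.288\ldots&\text{(classical)},\end{cases}\qquad\gamma=p-1 .$$

All statements cover both variants.

### 1.3. Notation related to the structure

In the structure $S_0\subset\dots\subset S_K$, the set $S_k$ is the span of $\varphi_1,\dots,\varphi_k$. The true risk of its empirical risk minimizer on the whole sample is $R(\omega_{k,I})$, and its cross-validation result is $C_k$. Define

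$$k^*=\arg\min_k C_k,\qquad k^\circ=\arg\min_kR(\omega_{k,I}).$$

For an integer $\Delta\ge0$, let $U(k^*,\Delta)=\{k:|k-k^*|\le\Delta\}$ and $D=\Delta+1$.

### 1.4. Other notation

The letters $c$ and $C$ without subscripts denote positive absolute constants, which may change between occurrences. An inequality between a planar vector and a number refers to both coordinates.

## 2. The formula by Klęsk

For nested sets of bounded functions with finite capacities, Theorem 1 of Klęsk (2010) gives the minimal probability of $k^\circ=k^*$ as

$$\int_{-\infty}^\infty\Big(\prod_{k\ne k^*}\int_r^\infty p_k(u)\,du\Big)p_{k^*}(r)\,dr. \tag{1}$$

Here $p_k$ is a normal density with mean $C_k$. For fixed $n$, capacities and bounds on the loss, its standard deviation is a constant multiple of $I^{-1/2}$, and the stated approximation error vanishes as $I\to\infty$. His Theorem 2 sums such integrals over $U(k^*,\Delta)$. No positive bound is possible in this generality.

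**Proposition 1.** *Fix $n\ge2$ and an even $K\ge2$. There are a distribution and, for each $I$, a structure with $|S_k|=2k+1$ and uniformly bounded quadratic loss, such that with probability tending to one*

$$|k^*-k^\circ|=K/2,$$

*while (1) stays above a positive constant.*

*Proof.* Let $x$ be uniform on $\{0,1\}$, and let $y$ be $x$ times an independent fair sign. Identify a function $f$ with $(f(1),f(0))$. Let $S_k$ consist of the pairs $(\pm l/I,u_l)$ with $0\le l\le k$, where $u_{K/2}=0$ and all other $u_l$ equal $K/I$. The loss is $y^2-2f(1)y+O(I^{-2})$, and the true risk is $(1+f(1)^2+f(0)^2)/2$.

The mean $\bar y$ over any training set, or over the whole sample, satisfies $I|\bar y|\to\infty$ in probability. So, with probability tending to one, every fit in $S_k$ equals $(k\operatorname{sign}(\bar y)/I,u_k)$. Then $k^\circ=K/2$ and

$$C_k=C_0-2kZ/I+O(I^{-2}),\qquad Z=\frac1n\sum_{i=1}^n\operatorname{sign}(\bar y_i')\,\bar y_i'',$$

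where $\bar y'_i$ and $\bar y''_i$ are the training and testing means.

The scaled testing means have a nonsingular normal limit (see Appendix A), so the limit law of $\sqrt IZ$ has no atom. Hence $C_k$ is strictly monotone in $k$ with probability tending to one, and $k^*\in\{0,K\}$. Finally, the differences between the $C_k$ are $O_P(I^{-3/2})$. They are negligible against the standard deviations in (1), which therefore stays bounded away from zero. ∎

## 3. Cross-validation and true risks for least squares

In view of Proposition 1, the structure must be restricted. We take nested linear bases, on which Klęsk's experiments were also built, and consider two questions.

1. *How small can the probability of $k^\circ\in U(k^*,\Delta)$ be, given $K$, $n$ and $\Delta$?*
2. *Which feature of a particular regression function governs this probability?*

We first identify the joint limit of the two curves. Independently for each $j$, let $\xi_j$ be standard normal, and let $(g_{j1},\dots,g_{jn})$ be a normal vector independent of $\xi_j$, with standard entries. The entries are independent in the non-stratified variant and have correlations $-\nu$ in the classical one. Put

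$$\zeta_j=\frac{\sqrt{n-1}}n\sum_ig_{ji},\qquad q_j=\frac{2+\nu}n\sum_ig_{ji}^2,$$

$$a_j=\xi_j^2-\theta_j^2,\qquad a_j'=q_j-(\theta_j+\xi_j)^2-2(\theta_j+\xi_j)\zeta_j. \tag{2}$$

Let $X_k=(A_k,A_k')=\sum_{j\le k}(a_j,a_j')$ for $0\le k\le K$. Let $P_\theta(\Delta)$ be the probability that the minimum points of $A$ and $A'$ differ by at most $\Delta$.

**Lemma 1.** *For fixed $K$ and $n$,*

$$\sup_\beta\big|P\big(k^\circ\in U(k^*,\Delta)\big)-P_\theta(\Delta)\big|\to0\qquad(I\to\infty).$$

The proof is in Appendix A, which also covers a version with bounded loss. Since the convergence is uniform, the minimal probability over regression functions converges to the corresponding infimum of $P_\theta(\Delta)$.

**Theorem 1.** *For all $n\ge2$ and $\Delta+1\le K/16$,*

$$c\Big(\frac{\Delta+1}K\Big)^{\gamma}e^{-CK/n^2}\le\inf_{\theta\text{ ordered}}P_\theta(\Delta)\le C\Big(\frac{\Delta+1}K\Big)^{\gamma}e^{-cK/n^2}. \tag{3}$$

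*Moreover, every signal, ordered or not, satisfies*

$$P_\theta(\Delta)\ge c\Big(\frac{\Delta+1}K\Big)^{C}e^{-CK/n^2}. \tag{4}$$

For a particular ordered signal, $K$ can be replaced by the length of the nearly flat part of the expected risk curve.

**Definition 1.** The *width* $W$ of a signal is the largest integer $w\ge1$ such that at least $w$ indices satisfy $|d_j|\le w^{-1/2}+2\nu$. If there is no such integer, $W=1$.

**Theorem 2.** *For every ordered signal and all $K\ge1$, $n\ge2$, $\Delta\ge0$,*

$$P_\theta(\Delta)\ge c\min\Big\{1,\frac{\Delta+1}W\Big\}^{\gamma}e^{-CW/n^2},\qquad P_\theta(\Delta)\ge1-Ce^{-c\Delta/W}. \tag{5}$$

The first bound is attained by the usual polynomially decaying coefficients.

**Theorem 3.** *Let $\theta_j^2=(\kappa/j)^\alpha$, where $\alpha>0$ and the integer $\kappa$ is large enough in terms of $\alpha$. If $K\ge2\kappa$ and $n\ge\kappa^{1/3}$, then, up to factors depending only on $\alpha$,*

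$$P_\theta(\Delta)\asymp\min\Big\{1,\frac{\Delta+1}{\kappa^{2/3}}\Big\}^\gamma .$$

The exponent has a geometric origin. By (2), a step of $X$ has mean $(d_j,d_j+\nu)$, and

$$\operatorname{Var}a_j=2,\quad\operatorname{Cov}(a_j,a'_j)=-2,\quad\operatorname{Var}a_j'=2+4\theta_j^2+4(1+\theta_j^2)\operatorname{Var}\zeta_j+O(\nu).$$

Its covariance matrix is thus $\Sigma+O(|d_j|+\nu)$, where

$$\Sigma=\begin{pmatrix}2&-2\\-2&14\end{pmatrix}\ \text{(non-stratified)},\qquad\Sigma=\begin{pmatrix}2&-2\\-2&6\end{pmatrix}\ \text{(classical)}.$$

Both minima lie at $k$ exactly when the path $X-X_k$ stays in the positive quadrant on both sides of $k$. The map $\Sigma^{-1/2}$ turns this quadrant into a wedge of angle $\pi/p$. Brownian motion stays in such a wedge for time $T$ with probability of order $T^{-p/2}$ (Spitzer, 1958). Two sides and $W$ candidate positions suggest $W^{1-p}$, as in the counting of Brownian cone points (Evans, 1985).

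Three more lemmas make this rigorous. Write $(m_k,m'_k)=EX_k$. A *walk from $k$ in direction $s=\pm1$* is $Y_i=X_{k+si}-X_k$, continued to the end of the structure or cut off earlier. We renumber its steps $1,2,\dots$, so that step $j$ has mean $s(d_j,d_j+\nu)$.

**Lemma 2.** *The following statements hold for $(A,m)$, and likewise for $(A',m')$.*

*(a) On a run of steps with $\sum(1+\theta_j^2)\le v$, some centred partial sum exceeds $x$ in modulus with probability at most $2e^{-cx^2/(v+x)}$. For at most $N$ steps with total mean $\pm M$, where $M\ge0$, one can take $v=3N+M$.*

*(b) If $m_t-m_k\ge M>0$ and $|t-k|\le N$ for all $t$ in an interval $J$, then*

$$P\big(\min_JA\le A_k\big)\le e^{-cM^2/(N+M)}.$$

*Proof.* A centred step is a normal variable of variance at most $8\theta_j^2$ plus a centred variable with uniformly exponential tails. By the Cauchy–Schwarz inequality, its logarithmic moment generating function is at most $C\lambda^2(1+\theta_j^2)$ for $|\lambda|\le c$. The maximal inequality for the exponential supermartingale gives (a). The value of $v$ follows from the formula for the means.

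In (b), the interval lies on one side of $k$. Let $M_t=m_t-m_k$. At any $t\in J$ with $A_t\le A_k$, the logarithm of the supermartingale is at least

$$\lambda M_t-C\lambda^2(3N+M_t)\ge\lambda M/2-3C\lambda^2N$$

for small $\lambda>0$. Take $\lambda=cM/(N+M)$. ∎

**Lemma 3.** *There is an absolute $\varepsilon_0>0$ with the following property. Let $0\le\varepsilon\le\varepsilon_0$, and let $1\le\ell\le T$ be integers. Suppose a walk satisfies*

$$s\sum_{j\le i}d_j\ge-\varepsilon i\ \text{ for all } i,\qquad sd_j\ge2\nu+T^{-1/2}\ \text{ for } j>T.$$

*Then, with probability at least $c(\ell/T)^Ce^{-C(\varepsilon+\nu)^2T}$, we have $Y_i>-\sqrt\ell$ for all $i<\ell$ and $Y_i\ge c\sqrt i$ for all $i\ge\ell$.*

Lemma 3 is proved in Appendix B. The next lemma supplies the exact exponent. It concerns an infinite sequence of independent steps of the form (2), multiplied by $s$. A finite sequence is extended by independent copies of one of its steps. Let $\|z\|=|\Sigma^{-1/2}z|$. Let $\tau$ be the first time at which $(r,r)+Y_i$ leaves the open positive quadrant, and $\tau_H$ the first time at which its norm is at least $H$.

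**Lemma 4.** *There are absolute constants $r_0\ge1$ and $\delta_0\in(0,1]$ such that, if $|d_j|+\nu\le\varepsilon$ for all $j$, $r\ge r_0$ and $0<H\le\delta_0/\varepsilon$, then:*

*(a) $P(\tau_H<\tau)\le C(r/H)^p$;*

*(b) $P(\min(\tau,\tau_H)>T)\le C(r/H)^pe^{-cT/H^2}$ for $T\ge H^2$;*

*(c) if $\|(r,r)\|<H$, then $P\big(\tau_H<\tau,\ (r,r)+Y_{\tau_H}\ge cH\big)\ge c(r/H)^p$.*

For centred, identically distributed steps, exact asymptotics are due to Denisov and Wachtel (2015). We need uniformity over varying steps with small drifts, so a proof is given in Appendix C.

## 4. Calculation of probabilities

### 4.1. Lower bounds

Put $\ell=\lfloor\Delta/2\rfloor+1$, so that $D/2\le\ell\le D$. Call a position *good* if both walks from it satisfy $Y_i>0$ for all $i\ge\ell$. Both minima lie within $\lfloor\Delta/2\rfloor$ of a good position, and hence within $\Delta$ of each other.

*Proof of (4).* Both walks from a minimum point of $m$ satisfy Lemma 3 with $\varepsilon=0$ and $T=K$. They are independent, so this point is good with the required probability. ∎

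*Proof of Theorem 2.* Let $k_0$ be the number of negative $d_j$. It minimizes $m$, and $|d_j|$ is nondecreasing as we move away from it on either side. By the maximality of $W$, every step beyond the first $W$ on either side satisfies

$$|d_j|\ge(2W)^{-1/2}+2\nu. \tag{6}$$

For $i\ge4W$, a walk from $k_0$ therefore has

$$EY_i\ge(i-W)\big((2W)^{-1/2}+\nu\big)-\nu W\ge i/(2\sqrt W).$$

By Lemma 2(b), for $x\ge4W$, a minimum lies at a distance in $[x,2x]$ from $k_0$ with probability at most $4e^{-cx/W}$. Summing over $x=\Delta/2,\Delta,2\Delta,\dots$ gives the second bound in (5) for $\Delta\ge8W$. For smaller $\Delta$ it is trivial.

For the first bound, put $\varepsilon=W^{-1/2}+2\nu$, so that $1\le\varepsilon^2W\le2+8\nu^2W$. Let $c_1$ be a small absolute constant, chosen last.

*Case $D\varepsilon^2\ge c_1$.* Apply Lemma 3 to both walks from $k_0$, with $0$, $\min(\ell,2W)$, $2W$ in place of $\varepsilon$, $\ell$, $T$. This gives

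$$P_\theta(\Delta)\ge c\min(1,D/W)^Ce^{-C\nu^2W}.$$

Since $D/W\ge c_1/(2+8\nu^2W)$, the power can be absorbed into the other factors. Thus $P_\theta(\Delta)\ge ce^{-C\nu^2W}$, which suffices.

*Case $D\varepsilon^2<c_1$.* Now $W>D/c_1$. Define the *valley* as the set of steps $j\in(k_0-W,k_0+W]$ with $|d_j|\le\varepsilon$. It is a run of between $W$ and $2W$ steps. Every step outside it satisfies (6), and there $m$ increases away from the valley.

Take $cW/D$ positions in the middle third of the valley, spaced $2D$ apart. At most one of them is good. Fix one position and one direction, and follow the walk in three stages.

1. Apply Lemma 3 to the first $T=\Lambda\ell$ steps, where $\Lambda$ is a large absolute integer. With probability at least $c$, the walk is positive from time $\ell$ to time $\Lambda\ell$ and ends at height at least $r$, where $r\ge r_0$ and $r\asymp\sqrt D$.

2. Apply Lemma 4 with $2\varepsilon$ in place of $\varepsilon$ and with $H=\delta/\varepsilon$. Since $W/H^2\ge\delta^{-2}$, we can fix $\delta\le\delta_0/2$ so that the bound (b) at $T=W/4$ is at most half the bound (c). With probability at least $c(r/H)^p\ge c(D/W)^{p/2}$, the walk then stays positive and reaches height $cH$ within $W/4$ further steps.

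3. Condition on the position reached. Apply Lemma 3 from there, with $T=2W$ and with $\lfloor(cH)^2\rfloor$ in place of $\ell$. The walk stays positive to the end with probability at least $c(\varepsilon^2W)^{-C}e^{-C\varepsilon^2W}\ge ce^{-C\nu^2W}$.

A small $c_1$ ensures that $\varepsilon\le\varepsilon_0$, $\|(r,r)\|<H$, $cH\ge1$ and $\Lambda\ell\le W/12$. In particular, the first two stages stay inside the valley.

The two directions are independent. Summing over the positions, we obtain

$$P_\theta(\Delta)\ge c\,\frac WD\Big(\frac DW\Big)^pe^{-C\nu^2W}.$$

As $1/n\le\nu\le2/n$, this is (5). ∎

Since $W\le K$, the lower bound in (3) follows.

### 4.2. Both minima in one window

Cover $[0,K]$ by the *windows* $[iD,(i+2)D]\cap[0,K]$, with integers $0\le i\le K/D$. Two minima at distance at most $\Delta$ lie in a common window.

**Lemma 5.** *Let $J$ be a window. Suppose that $m_t-m_k\ge M\ge0$ and $|t-k|\le N$ for all $t\in J$, where $N\ge1$, or that the same holds for $m'$. Put $G=M^2/(N+M)$. Let $T$ be either $0$, or a positive integer such that the enlargement $J^+$ of $J$ by $T$ positions on each side lies in $[0,K]$ and its steps satisfy $|d_j|+\nu\le T^{-1/2}$. Then*

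$$P(\text{both minima lie in }J)\le C\min(1,D/T)^pe^{-cG},$$

*where the minimum is $1$ if $T=0$.*

*Proof.* We treat $m$, as the argument for $m'$ is identical. If $T<D$, use Lemma 2(b). So let $T\ge D$.

Let $O$ be the larger of the oscillations of $A$ and $A'$ on $J$. Put $r=r_0+O$ and $H=\delta_0\sqrt T$. The means vary by at most $2\sqrt D$ on $J$, so Lemma 2(a) gives $Er^{2p}\le CD^p$.

Run the two walks leading away from $J$, each shifted by $(r,r)$, until time $\min(\tau_H,T)$. Let $\mathcal E$ be the event that both stay in the quadrant. It occurs if both minima lie in $J$. Conditioning on $O$ and using Lemma 4(a,b), we get

$$P(\mathcal E)\le CH^{-2p}Er^{2p}\le C(D/T)^p. \tag{7}$$

It remains to treat $G$ above a large absolute constant. If $k\in J^+$, then $M\le\min(N,3T)/\sqrt T$ and so $G\le3$. Hence $k\notin J^+$, $N\ge T$ and $M\ge\max(G,\sqrt{GT})$.

The probability that $O$, or the modulus of a coordinate of some step in $J^+$, exceeds $M/20$ is at most

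$$Ce^{-cM^2/D}+CTe^{-cM}\le C(D/T)^pe^{-cG}. \tag{8}$$

Let $t'$ be the position where the walk heading towards $k$ was stopped. Outside the event in (8),

$$A_{t'}-\min_JA\le r+CH+M/20\le M/4.$$

If the minimum of $A$ lies in $J$, this forces $A_{t'}-A_k\le M/4$. However, $m_{t'}-m_k\ge M-\sqrt T\ge3M/4$, and the steps between $t'$ and $k$ have not been revealed. By Lemma 2(a), the conditional probability of $A_{t'}-A_k\le M/4$ is at most $2e^{-cG}$. Multiply this by (7) and add (8). ∎

### 4.3. A least favourable signal

*Proof of the upper bound in (3).* For $j\le K/4$ put $b_j=\min(1,K^{3/2}/j^2)$ and $b_{K+1-j}=-b_j$. Put $b_j=0$ for the remaining indices. The signal

$$\theta_j^2=1+\nu/2+b_j$$

is ordered. Since $d_{K+1-j}+\nu=-d_j$, reflection of $[0,K]$ exchanges $m$ and $m'$ up to additive constants. It therefore suffices to check the hypotheses of Lemma 5 for a window whose midpoint is at most $K/2$.

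Let $z\le9K/16$ be the right end of the window. Put $u=K/\max(z,K^{3/4})\ge1$ and $k=\lfloor3K/4\rfloor$. The curve $m$ decreases on $[0,k]$, so we can take $N=K$ and

$$M=m_z-m_k\ge\nu K/16+\sum_{z<j\le K/4}b_j.$$

If $u\ge8$, the indices $K/u<j\le2K/u$ contribute at least $u\sqrt K/8$. As $M\le2K$, for every $u$ we obtain

$$G\ge c(\nu^2K+u^2)-C.$$

If $z\ge\max(8D,K^{3/4})$, take

$$T=\Big\lfloor \frac{K}{16(u^2+\nu\sqrt K)^2}\Big\rfloor.$$

This is admissible, because $J^+\subset[z/2,5z/4]$, where $|d_j|+\nu\le4u^2/\sqrt K+2\nu$. Otherwise take $T=0$ and note that $8Du^4\ge K$. In both cases Lemma 5 bounds the probability for this window by

$$C(D/K)^p(u^2+\nu\sqrt K)^{2p}e^{-c(u^2+\nu^2K)}\le C(D/K)^pe^{-c\nu^2K}.$$

There are at most $2K/D$ windows. This completes the proof of Theorem 1. ∎

### 4.4. Power-law signals

*Proof of Theorem 3.* Here constants may depend on $\alpha$. Put $w=\kappa^{2/3}$. We have $|d_j|\ge c\min(1,|j-\kappa|/\kappa)$ for all $j$, and $|d_j|\le C|j-\kappa|/\kappa$ for $|j-\kappa|\le\kappa/2$. Also $\nu\le2/\sqrt w$. It follows that $W\le Cw$ for large $\kappa$, and Theorem 2 gives the lower bound.

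For the upper bound we may assume $D\le w$. For each integer $u\ge0$, at most $Cw/D$ windows lie at a distance in $[uw,(u+1)w)$ from $\kappa$. For these, take $k=\kappa$, $M=cu\sqrt w$ and $N=(u+3)w$, which gives $G\ge cu$.

If $u\le\sqrt w/4$, then $T=\lfloor cw/(1+u)^2\rfloor$ is admissible. Otherwise take $T=0$. In both cases $\min(1,D/T)\le C(1+u)^2D/w$. Lemma 5 yields

$$P_\theta(\Delta)\le C\,\frac wD\Big(\frac Dw\Big)^p\sum_{u\ge0}(1+u)^{2p}e^{-cu}\le C(D/w)^\gamma.\qquad∎$$

## 5. Summary

For general nested sets, the minimal probability of agreement is zero. For least squares with ordered coefficients, Theorem 1 determines its dependence on the length of the structure, the side of the neighbourhood and the number of folds. Three consequences follow.

- **Number of folds.** When $n\ge\sqrt K$, the minimal probability of exact agreement has order $K^{-\gamma}$. For a fixed number of folds it is exponentially small in $K$.
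- **Blind guessing.** A uniformly random position equals $k^\circ$ with probability $1/(K+1)$. Since $\gamma>1$, the worst case of cross-validation is polynomially worse, whatever the number of folds.
- **Repulsion of the minima.** For the signals of Theorem 3, exact agreement has probability of order $\kappa^{-2\gamma/3}$. Adding to $k^*$ an independent uniform integer from $[-\kappa^{2/3},\kappa^{2/3}]$ raises it to order $\kappa^{-2/3}$.

These results concern positions, and a misplaced minimum need not have a much larger risk. The probabilities are frequencies over repeated samples, not conditional on the observed $C_k$. They are taken in the limit $I\to\infty$, and we have not evaluated the absolute constants.

For unordered signals, (3) and (4) show that the negative logarithm of the minimal probability has order $\ln(K/D)+K/n^2$, up to an additive constant. Whether the exact exponent is still $\gamma$ in that case remains open.

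## Appendix A. The large-sample limit

*Proof of Lemma 1.* Average the vector $(\varphi_j(\mathbf x))_{j\le K}\cdot\text{noise}/\sigma$ over the whole sample, the $i$-th training set and the $i$-th testing set. Multiply by $\sqrt I$ and call the results $\xi$, $\xi'_{(i)}$ and $\xi''_{(i)}$.

Two testing sets share a fraction of the sample that tends in probability to $n^{-2}$ in the non-stratified variant and is $0$ in the classical one. Apply the central limit theorem conditionally on the splits. The $j$-th coordinates of the three vectors converge, jointly in $i$ and $j$, to

$$\xi_j,\qquad\xi_j-g_{ji}/\sqrt{n-1},\qquad\xi_j+\sqrt{n-1}\,g_{ji}. \tag{9}$$

The last variables have variance $n$ and covariances $1$ or $0$ between folds, so their covariance matrix is nonsingular. All empirical Gram matrices tend in probability to the identity.

For fitted coefficients $\hat\beta$, put $\delta=\sqrt I(\hat\beta-\beta)/\sigma$. After multiplication by $I/\sigma^2$ and removal of terms independent of $k$, the true risk and the $i$-th testing error are

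$$|\delta|^2,\qquad\delta^T\Gamma_i\delta-2\delta^T\xi''_{(i)}, \tag{10}$$

where $\Gamma_i$ is the Gram matrix of the testing set.

Take any sequence of signals as $I\to\infty$, and pass to a subsequence on which each $\theta_j$ converges in $[-\infty,\infty]$. Let $j_0$ be the last index with an infinite limit, or $0$ if there is none.

For $k<j_0$ we have $|\delta|\ge|\theta_{j_0}|$, so both expressions in (10) tend to infinity in probability. For $k\ge j_0$ we have $\delta_j=-\theta_j$ if $j>k$. If $j\le k$, the normal equations show that $\delta_j$ differs by $o_P(1)$ from the $j$-th coordinate of $\xi$ for the full fit, or of $\xi'_{(i)}$ for the fit in fold $i$. Substituting (9) into (10) and averaging over folds gives the increments (2) for $j>j_0$.

The same reasoning applies to the Gaussian model itself, with identity Gram matrices, and gives the same limit. The limit has no ties almost surely, because its differences are nonconstant polynomials in normal variables. The two probabilities therefore have the same limit along the subsequence, which proves uniform convergence. ∎

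To obtain a bounded loss, take bounded noise and $|\beta|\le1$, and restrict the fitted coefficients to the ball of radius 2. The argument for $k<j_0$ is unchanged. For $k\ge j_0$ the restriction is inactive with probability tending to one.

## Appendix B. Keeping both curves above a level

*Proof of Lemma 3.* We prescribe the first steps and change the measure on the following ones. By symmetry, assume $\theta_j\ge0$. Write

$$V_i=\sum_{j\le i}\theta_j^2,\qquad v_i=i+V_i,\qquad M_i=s(i-V_i).$$

Let $t_0=10^{-4}$ and $\varepsilon_0=t_0/400$. Absolute constants $\Lambda\ge1$ and $L\ge400$ will be chosen, in this order. Increasing $T$ preserves the hypotheses, so we may assume $T\ge(L/t_0)^2$. Put $\ell'=\ell/\Lambda^2$ and

$$t(v)=\min\big\{t_0,\ L\big(\max(v,\ell')^{-1/2}+\varepsilon+\nu\big)\big\}.$$

Let $N$ be the last index with $N\le T$ and $v_N\le8T$, or $0$ if there is none. For $j\ge1$, set $t_j=t(v_j)$ if $j\le N$ and $t_j=0$ otherwise. The function $t(v)$ is nonincreasing and $\sqrt v\,t(v)$ is nondecreasing. Comparison with integrals gives, for $1\le i\le N$,

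$$\sum_{j\le i}(1+\theta_j^2)t_j\le2v_it_i,\qquad\sum_j(1+\theta_j^2)t_j^2\le C\Big(1+\ln\frac T\ell+(\varepsilon+\nu)^2T\Big). \tag{11}$$

**Forced and tilted steps.** Put $z_j=1+st_j+25t_j^2\theta_j^2$. The steps with $t_j=t_0$ form an initial segment, and we call them *forced*. For each of them we require

$$s\xi_j<0,\quad z_j\le\xi_j^2\le z_j+t_0/400,\quad s(q_j-2)\ge0,\quad s(\theta_j+\xi_j)\zeta_j\le0.$$

This event has probability at least $e^{-C(1+\theta_j^2)}$. Indeed, the first two conditions are handled by the normal density. Next, $q_j$ has the law of $(2+\nu)\chi^2_f/f$ with $f=n$ or $f=n-1$, so the probability of the third condition is positive for every $n$ and tends to $1/2$. The fourth costs at most a factor $1/2$, by the symmetry $g\mapsto-g$.

For the other steps, define a product measure $Q$ by giving $\xi_j$ mean $-5st_j\theta_j$ and variance $1+st_j$. The relative entropy of one step is at most $C(1+\theta_j^2)t_j^2$. Under $Q$, the variances of $a_j$ and $a_j'$ are at most $C(1+\theta_j^2)$, with $C$ independent of $L$ and $\Lambda$.

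For $j\le N$, formula (2) shows that the value of a forced step, or the $Q$-mean of an unforced one, is coordinatewise at least

$$\big(sd_j+t_j,\ \ sd_j-t_j+10t_j\theta_j^2\big)-\tfrac1{400}(1+\theta_j^2)t_j\,(1,1). \tag{12}$$

Here we used $|\xi_j|\ge5t_j\theta_j$ for forced steps and $\nu\le t_j/L$ for unforced ones. Let $\mu_i$ be the sum over $j\le i$ of the vectors (12) for $j\le N$ and of the mean steps for $j>N$.

**Lower bounds on $\mu_i$.** For $i\le N$, (11) and (12) bound the two coordinates of $\mu_i$ from below by

$$M_i+it_i-\frac{v_it_i}{200},\qquad M_i+10V_it_i-2v_it_i-\frac{v_it_i}{200}.$$

If $M_i\ge v_i/2$, both exceed $v_i/4$. Otherwise $|i-V_i|\le v_i/2$, so $i,V_i\ge v_i/4$, while $M_i\ge-\varepsilon i\ge-v_it_i/400$. In either case,

$$\mu_i\ge v_it_i/8\qquad(i\le N). \tag{13}$$

For $N<i\le T$ we have $v_i>8i$. The hypothesis then forces $s=-1$ and $M_i\ge3v_i/4$. Hence $\mu_i\ge M_i-\nu i-2t_0v_i\ge v_i/2$.

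It follows that $\mu_i\ge Lv_i/(24\sqrt T)$ for $N<i\le T$, and by (13) also for $i=T$. Each step $j>T$ has mean at least $|d_j|/2\ge(1+\theta_j^2)/(6\sqrt T)$. Since $v_i\ge T$ at all these indices,

$$\mu_i\ge\frac{L\sqrt T}{48}+\frac{v_i}{6\sqrt T}\ge \frac{L^{1/4}}{48}\,v_i^{3/4}T^{-1/4}\qquad(i>N). \tag{14}$$

**Fluctuations.** Put $\psi(v)=\max(\sqrt v,v^{3/4}T^{-1/4})$. Group the unforced steps into blocks according to whether $v_j$ lies in $(0,\ell']$, $(\ell',2\ell']$, $(2\ell',4\ell']$, and so on.

For the block with upper end $v$, let $E_v$ be the event that all its $Q$-centred partial sums are at most $C\psi(v)$ in modulus, in both coordinates. For a large $C$, Kolmogorov's inequality gives

$$Q(E_v)\ge1-\tfrac12\min\big(1,\sqrt{T/v}\big). \tag{15}$$

On the intersection of these events and the forced events, summing a geometric series gives

$$Y_i\ge\mu_i-\Lambda\psi(\max(v_i,\ell'))$$

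for an absolute constant $\Lambda$, which we now fix. By (13) and (14), we can choose $L$ so that $\mu_i\ge2\Lambda\psi(v_i)$ at every unforced index with $v_i\ge\ell'$. There are three cases.

- At an unforced index with $v_i\ge\ell'$, we get $Y_i\ge\sqrt i$.
- At an unforced index with $v_i<\ell'$, we have $i<\ell$ and $Y_i>-\Lambda\sqrt{\ell'}=-\sqrt\ell$.
- At a forced index, $Y_i\ge\mu_i\ge t_0i/8$.

So the walk behaves as the lemma requires.

**Probability.** By the data processing inequality, $Q(E)\ge1/2$ implies $P(E)\ge\frac14e^{-2\mathrm{KL}(Q\|P)}$. Apply this separately to each block with upper end at most $16T$. There are at most $C+\log_2(T/\ell)$ such blocks. On later blocks $Q=P$, and the product of the bounds (15) is at least $c$.

The forced steps and the blocks are independent, and $t_j=t_0$ on forced steps. The total probability is therefore at least

$$c(\ell/T)^2\exp\Big(-C\sum_j(1+\theta_j^2)t_j^2\Big).$$

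The second bound in (11) completes the proof. ∎

## Appendix C. Walks with small drift in a wedge

We perturb the harmonic function of the wedge to obtain a supermartingale and a submartingale. This technique is known; see MacPhee *et al.* (2008) and Denisov and Wachtel (2021).

*Proof of Lemma 4.* We may assume $H>\|(r,r)\|$, as otherwise (a) and (b) are trivial. Apply $\Sigma^{-1/2}$ and a rotation. In polar coordinates $(\rho,\vartheta)$, the quadrant becomes the wedge $|\vartheta|<\vartheta_0=\pi/(2p)$. The starting point lies on a fixed interior ray and has modulus of order $r$. Each step $Z$ satisfies

$$|EZ|\le C\varepsilon,\qquad EZZ^T=\mathrm{Id}+O(\varepsilon),\qquad P(|Z|>x)\le Ce^{-cx}.$$

A sum $Y$ of $i$ steps has $E|Y|^2\ge i$ and $E|Y|^4\le C(E|Y|^2)^2$. By the Paley–Zygmund inequality, the walk leaves a disc of radius $\rho\ge1$ within $C\rho^2$ steps with probability at least $c$, from any point and at any time. Iterating gives

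$$P(\text{the exit from the disc takes more than }i\text{ steps})\le Ce^{-ci/\rho^2}. \tag{16}$$

In particular, $E\tau_H\le CH^2$.

**Test functions.** Define

$$h=\rho^p\cos p\vartheta,\qquad h_1=\rho^{p-1/2}\cos\big((p-\tfrac14)\vartheta\big),\qquad h_2=-\rho^{p+1}\big(\cos((p+1)\vartheta)+\tfrac12\sin\vartheta_0\big).$$

On the closed wedge, $h_1\ge c\rho^{p-1/2}$ and

$$\nabla^2h=0,\qquad\nabla^2h_1\le-c\rho^{p-5/2},\qquad\nabla^2h_2\le-c\rho^{p-1}.$$

On the boundary rays, $h=0$ and $h_2=\frac12\rho^{p+1}\sin\vartheta_0$. Multiply all three functions by a smooth nonnegative angular cutoff that equals 1 on a slightly wider wedge. Choose its support so that $h\le0\le h_1,h_2$ outside the original wedge. Put

$$F_\pm=h\pm(h_1+\eta h_2/H).$$

Fix $\eta>0$ small enough for two conditions to hold. First, $h+\eta h_2/H\ge c\rho^{p+1}/H$ in the wedge for $\rho\le4H$. Second, $\eta|h_2|/H\le h/2$ on the starting ray for $\rho\le H$.

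Let $f$ be one of $h,h_1,h_2$, with degree of homogeneity $b$. Taylor's formula on $|Z|\le\rho/2$ and the exponential tail elsewhere give, for $|x|=\rho\ge1$,

$$\big|Ef(x+Z)-f(x)-\tfrac12\nabla^2f(x)\big|\le C(\varepsilon\rho^{b-1}+\rho^{b-3}).$$

For $F_\pm$ and $\rho\le2H$, the total error is at most $C(\delta_0\rho^{p-1}/H+\rho^{p-3})$. The Laplacians dominate it if $\delta_0$ is small and $\rho\ge r_1$, where $r_1$ is a large constant. Since $p>5/2$, for $x$ in the wedge with $r_1\le\rho\le2H$ we obtain

$$EF_+(x+Z)\le F_+(x)-c,\qquad EF_-(x+Z)\ge F_-(x). \tag{17}$$

**Part (a).** Let $F=\max(F_+,0)+H^p\mathbf 1\{\rho>4H\}$, and let $x$ be as in (17). If $|Z|\le c\sqrt\rho$, then $F(x+Z)=F_+(x+Z)$, because $h_1$ dominates $|h|$ at points that close to the boundary. Consequently,

$$E(F-F_+)(x+Z)\le Ce^{-c\sqrt\rho}+CH^pe^{-cH}.$$

For large $r_1$ and $r_0$, this is absorbed by the constant in (17).

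Shift the walk by $r_1$ along the axis of the wedge. Before time $\min(\tau,\tau_H)$, the shifted walk stays in the region of (17). Along it, $F$ is a nonnegative supermartingale with initial value at most $Cr^p$. On $\{\tau_H<\tau\}$ its final value is at least $cH^p$. This proves (a).

**Part (b).** Put $H_i=2^{-i}H$, and split $\tau_H$ into the durations $\tau_{H_i}-\tau_{H_{i+1}}$, over those $i\ge0$ with $H_i>\|(r,r)\|$. If $\min(\tau,\tau_H)>T$, some duration exceeds $2^{-i-1}T$. The earliest such stage begins before $\tau$. By (a) and (16), the probability is at most

$$C\sum_{i\ge0}(2^{i+1}r/H)^pe^{-c2^iT/H^2}\le C(r/H)^pe^{-cT/H^2}.$$

**Part (c).** Let $\tilde F=\max(F_--C,0)$, with $C$ so large that $\tilde F=0$ for $\rho\le r_1$. This function also vanishes outside the open wedge. By (17) and Jensen's inequality, it is a submartingale along the unshifted walk until $\min(\tau,\tau_H)$. Its initial value is at least $cr^p$ if $r_0$ is large. Optional stopping, justified by (16) and the exponential tails, gives

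$$cr^p\le E\big[\tilde F(\text{position at }\tau_H);\ \tau_H<\tau\big].$$

We split the expectation into three parts. A final step longer than $H$ contributes at most $Ce^{-cH}E\tau_H\le C$.

In the wedge, for $\rho\le2H$, we have $\tilde F\le Ch$, since $h_2$ is negative only at angles bounded away from $\pm\vartheta_0$. Hence $\tilde F$ is at most $CH^{p-1}$ times the distance to the boundary. By (a), the remaining final positions within $c_2H$ of the boundary contribute at most $Cc_2r^p$.

For small $c_2$ and large $r_0$, these two parts total less than half of the left-hand side. On the third part, $\tilde F\le CH^p$ and both original coordinates are at least $cH$. Its probability is therefore at least $c(r/H)^p$. ∎
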